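# Slot-by-Slot Matching Loses at Most One Quarter in a Frame-Synchronized Input-Queued Switch

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an input-queued switch in which packets arrive at the start of a frame of $T\ge2$ slots and expire at its end. Deng, Wong, Chen, Han and Hou observed that taking a maximum-weight matching in each slot can be worse than planning the whole frame. We ask how much worse. We show that the worst-case fraction of the optimal weight collected by this greedy rule is exactly
$$\gamma_T=1-\lfloor T^2/4\rfloor/T^2\ \ge\ 3/4 .$$
The best earlier guarantee known to us is the maximum-coverage bound, which tends to $1-1/e$. We then use virtual queues as weights. The resulting policy supports a fraction $\gamma_T$ of the timely-throughput capacity region, even with independent transmission failures and with frame arrivals that are independent over time and periodic in law. This fraction is tight for periodic arrivals. We also show that, when a queue may hold several packets, no deterministic rule that sees only which queues are nonempty has a per-frame guarantee above $3/4+3/\sqrt T$ for even $T$. Finally, the greedy ratio tends to $3/4$ on general simple graphs as $T\to\infty$.

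## I. Introduction

An input-queued switch connects its inputs to its outputs by one matching per slot. For traffic without deadlines, choosing a maximum-weight matching in each slot is throughput-optimal [1].

Deadlines make the choices in different slots interact. The authors in [2] studied frame-synchronized traffic, where each virtual output queue (VOQ) receives one packet per frame of $T$ slots. They characterized the capacity region in terms of timely throughput. Their feasibility-optimal policy, $T$-MWM, computes all $T$ matchings of a frame together. In [2, Appendix A] they set aside the greedy alternative, which repeatedly removes a maximum-weight matching, because in one example it collects weight 15 instead of 17.

However, the greedy rule has advantages over frame planning. It needs neither the deadline nor the number of packets in a VOQ, and it remains well defined when transmissions fail. It is therefore natural to ask three questions.

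- First, what fraction of the optimal weight does it collect in a frame?
- Second, what fraction of the capacity region does it support?
- Third, can another rule with equally little information do better?

Existing works give partial answers. The maximum-coverage analysis [3] guarantees the fraction $1-(1-1/T)^T$. Feige, Ofek and Wieder [4] gave this bound for repeated maximum matching, and adaptive submodularity [5] extends it to random failures. Hanauer et al. [6] evaluated the same algorithm on general graphs under the name Blossom-It. They gave examples with ratio $5/6$ for $T=2$ and $7/9$ for $T=3$. For timely throughput, deficit-based priority rules are feasibility-optimal for frame-synchronized traffic on a single channel [7]. Under general Markov traffic and interference, slot-by-slot max-weight scheduling supports half of the capacity region, and no more in the worst case [8].

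To the best of our knowledge, no guarantee above the coverage bound was known for the greedy rule. Our results are summarized in Table I.

**Table I. Worst-case ratios.**

| Setting | Earlier guarantee | This paper |
|---|---|---|
| Greedy, one frame of a switch (Sec. III) | $1-(1-1/T)^T$ | exactly $\gamma_T$ |
| Greedy, capacity region in the general model of Sec. II (Sec. IV) | $1-(1-1/T)^T$, by [5] and a drift argument | exactly $\gamma_T$ |
| Best deterministic rule seeing only nonempty VOQs, one frame, several packets per VOQ, even $T$ (Sec. V) | $1-(1-1/T)^T$ | between $3/4$ and $3/4+3/\sqrt T$ |
| Greedy, general simple graphs (Sec. III-B) | $1-(1-1/T)^T$ | between $3/4-6/T$ and $\gamma_T$ |

The value $\gamma_T$ exceeds the coverage bound for every $T\ge3$. In particular, $\gamma_3=7/9$. Bad instances are easy to construct, and our main contribution is the matching guarantee. Its proof combines the $T$ dual solutions of the single slots into one dual solution for the frame, using a nonlinear set function built in Lemma 1.

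*Notation.* Let $[C]=\{1,\dots,C\}$, and let $w(H)=\sum_{e\in H}w_e$. Throughout, $T\ge2$ and
$$\alpha=\lfloor T/2\rfloor,\quad \beta=\lceil T/2\rceil,\quad \mu=\alpha\beta,\quad \gamma=\gamma_T=1-\frac{\mu}{T^2},\quad \delta=\frac2{T+1}.$$

## II. System Model and Problem Formulations

### A. System Model

**Switch.** An $N\times N$ switch has one VOQ $e=(i,j)$ for each input $i$ and output $j$. In each slot, it attempts one transmission from each VOQ of a matching of nonempty VOQs.

**Traffic Pattern.** Frames have $T$ slots and are indexed by $f=0,1,\dots$. At the start of frame $f$, VOQ $e$ receives $A_e(f)$ packets, which expire at the end of that frame. The vectors $\boldsymbol A(f)$ are independent, and their laws repeat with some period $\Pi$. Entries of the same vector may be dependent. Thus both i.i.d. and deterministic periodic arrivals are covered.

An attempt on $e$ succeeds with probability $p_e\in(0,1]$, independently of everything else. A packet whose attempt fails stays in its VOQ.

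We call this the *general model*. The *basic model* of [2] is the case $A_e(f)=p_e=1$.

**Scheduling Policy.** A policy may use past arrivals and outcomes, the arrivals of the current frame, and its own randomness.

### B. Problem Formulations

**Definition 1.** Consider a loopless multigraph $(\mathcal V,\mathcal E)$ with weights $w_e\ge0$. A *$T$-disjoint matching* is a sequence $M_1,\dots,M_T$ of pairwise disjoint matchings, and $\mathrm{OPT}$ is the largest total weight of such a sequence. Put
$$\mathcal E_t=\mathcal E\setminus(M_1\cup\dots\cup M_{t-1}).$$
The sequence is *greedy* if each $M_t$ is a maximum-weight matching in $\mathcal E_t$.

Parallel edges represent packets in the same VOQ. Our first problem is to find the worst-case ratio of the weight of a greedy sequence to $\mathrm{OPT}$.

Let $B_e(f)$ be the number of packets delivered from $e$ in frame $f$. The *timely throughput* of $e$ is
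$$\liminf_{F\to\infty}\frac1{TF}\sum_{f<F}\mathbb E[B_e(f)].$$
A policy *supports* $\boldsymbol R\ge\boldsymbol 0$ if this is at least $R_e$ for every $e$. The *capacity region* $\mathcal R$ consists of the matrices supported by some policy.

Given a requirement $\boldsymbol R$, we use the virtual queues of [2]:
$$Q_e(0)=0,\qquad Q_e(f+1)=\max\{Q_e(f)-B_e(f),0\}+TR_e. \tag{1}$$

**Definition 2.** In each slot of frame $f$, the policy *G-MWM* selects a maximum-weight matching of nonempty VOQs, where $e$ has weight $p_eQ_e(f)$.

Our second problem is to find the largest $c$ such that G-MWM always supports every requirement in $c\,\mathcal R$. The third problem is formulated in Sec. V.

## III. An Exact Ratio for the Greedy Algorithm

We first present two preliminary results. The first constructs a price for a port as a function of the set of slots in which that port belongs to a vertex cover.

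**Lemma 1.** There is a function $P$ on the subsets of $[T]$, with $P(\emptyset)=0$, such that the following hold for every $S\subseteq[T]$.

(i) $P(S)+P([T]\setminus S)=\gamma$.

(ii) $0\le P(S\cup\{t\})-P(S)\le\delta$ for every $t\in[T]$.

(iii) Put $Z_\tau(S)=\gamma-P(S)-P([\tau]\setminus S)$ for $\tau\in S$, and $Z_\tau(S)=0$ for $\tau\notin S$. Then $Z_\tau(S)\ge0$, and
$$T\,P(S)+\sum_{\tau=1}^TZ_\tau(S)\le|S|. \tag{2}$$

*Proof.* **Step 1: a potential.** Define
$$g(b)=\begin{cases}\mu/(T-b),&0\le b\le\beta,\\ b,&\alpha\le b\le T.\end{cases}$$
The two formulas agree at $b=\alpha$ and at $b=\beta$. The function $g$ is increasing. The ratio $g(b+1)/g(b)$ equals $1+1/(T-b-1)$ for $b<\alpha$ and $1+1/b$ for $b\ge\alpha$, so it is at most $1+1/\alpha$.

For integers $a,b\ge0$ with $a+b\le T$, let
$$\Phi(a,b)=\frac{g(\max\{a,b\})}{T-\min\{a,b\}}.$$
Then $\Phi$ is symmetric, $\Phi(0,0)=1-\gamma$, and $\Phi(a,b)=1$ when $a+b=T$.

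If $a\le\beta$, then $\Phi(a,b)=g(b)/(T-a)$. This is the definition when $b\ge a$, and otherwise both sides equal $\mu/((T-a)(T-b))$. If $a\ge\alpha$, then $b\le\beta$, so symmetry gives $\Phi(a,b)=a/(T-b)$. Hence, for $a+b\le T-1$,
$$D(a,b):=\Phi(a+1,b)-\Phi(a,b)=\begin{cases}\dfrac{g(b)}{(T-a)(T-a-1)},&a\le\beta-1,\\[2ex] \dfrac1{T-b},&a\ge\alpha.\end{cases} \tag{3}$$
We need four properties of $D$.

- **(D1)** $D$ is positive and nondecreasing in $b$. This is clear from (3).
- **(D2)** $(T-a-1)D(a,b)\le\Phi(a,b)$. Equality holds in the first case of (3). In the second case, use $T-a-1\le a$.
- **(D3)** $D(a+1,b)\ge D(a,b+1)$ if $a\le\beta-2$ and $a+b\le T-2$. Indeed, since $T-a-2\le2\alpha$,
$$\frac{D(a+1,b)}{D(a,b+1)}=\frac{g(b)}{g(b+1)}\Big(1+\frac2{T-a-2}\Big)\ge1.$$
- **(D4)** $D(a,b)\le\delta$. By (D1), we may assume $a+b=T-1$. Then $m=\max\{a,b\}$ satisfies $m\ge\alpha\ge(T-1)/2$, and $D(a,b)=1-\Phi(a,b)=1/(m+1)\le\delta$.

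**Step 2: the function $P$.** Given $S$, put $\Phi_t=\Phi(|S\cap[t]|,\,|[t]\setminus S|)$ for $0\le t\le T$. If $s_1<s_2<\cdots$ are the elements of $S$, define
$$P(S)=\sum_{t\in S}(\Phi_t-\Phi_{t-1})=\sum_{i=1}^{|S|}D(i-1,\,s_i-i). \tag{4}$$
By symmetry, $S$ and its complement give the same sequence $(\Phi_t)$. Their prices therefore add up to $\Phi_T-\Phi_0=\gamma$. This proves (i).

**Step 3: proof of (ii).** Let $S'=S\cup\{t\}$, where $t\notin S$.

For $i\le|S|$, the $i$-th element of $S'$ is at most $s_i$. By (D1), the first $|S|$ terms of $P(S')$ in (4) add up to at most $P(S)$. The last term is at most $\delta$ by (D4). This gives the upper bound.

For the lower bound, first suppose that $|S'|\le\beta$. We now compare the terms of (4) element by element. An element of $S$ smaller than $t$ keeps its term, and $t$ contributes a new positive term. For an element of $S$ larger than $t$, the term changes from some $D(a,b+1)$ to $D(a+1,b)$, where $a\le|S|-1\le\beta-2$. By (D3) it does not decrease. Hence $P(S')\ge P(S)$.

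If $|S'|>\beta$, then $|[T]\setminus S|\le\alpha\le\beta$. The previous case gives $P([T]\setminus S)\ge P([T]\setminus S')$. By (i), again $P(S')\ge P(S)$.

**Step 4: proof of (iii).** For $\tau\in S$, parts (i) and (ii) give
$$Z_\tau(S)=P([T]\setminus S)-P([\tau]\setminus S)\ge0.$$

Let $x_t=P(S\cap[t])$ and $x'_t=P([t]\setminus S)$. By (4) and symmetry, these are the sums of the increments $\Phi_k-\Phi_{k-1}$ over $k\in S\cap[t]$ and over $k\in[t]\setminus S$, respectively. Thus $\Phi_t=1-\gamma+x_t+x'_t$.

Fix $\tau\in S$ and put $a=|S\cap[\tau-1]|$. By (D2) and $x'_{\tau-1}=x'_\tau$,
$$\begin{aligned}(T-a-1)x_\tau-(T-a)x_{\tau-1}&=(T-a-1)(\Phi_\tau-\Phi_{\tau-1})-x_{\tau-1}\\&\le\Phi_{\tau-1}-x_{\tau-1}=1-\gamma+x'_\tau.\end{aligned}$$
Summed over $\tau\in S$, the left side telescopes to $(T-|S|)P(S)$. Therefore
$$T\,P(S)+\sum_{\tau\in S}\big(\gamma-P(S)-x'_\tau\big)\le|S|,$$
which is (2). ∎

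The second result combines the dual solutions of the slots. We handle weights by cutting the dual variables into level sets, an idea related to the graph unfolding of Kao, Lam, Sung and Ting [9]. The variables $z_t$ below are needed only for non-bipartite graphs.

**Lemma 2.** Let $M_1,\dots,M_T$ be any $T$-disjoint matching of a weighted loopless multigraph. Suppose that $y_t:\mathcal V\to\mathbb R_{\ge0}$ and $z_t:\mathcal E\to\mathbb R_{\ge0}$ satisfy
$$y_t(u)+y_t(v)+z_t(e)\ge w_e\qquad\text{for all }t\in[T],\ e=uv\in\mathcal E_t. \tag{5}$$
Then every edge set $H$ of maximum degree at most $T$ satisfies
$$\gamma\,w(H)\le\sum_{t=1}^T\Big(y_t(\mathcal V)+\delta\,z_t(\mathcal E)+\gamma\,z_t(M_t)\Big). \tag{6}$$

*Proof.* For $\theta>0$, let $S_v(\theta)=\{t:y_t(v)\ge\theta\}$. Define the nonnegative numbers
$$Y_v=\int_0^\infty P(S_v(\theta))\,d\theta,\qquad Y_{v,\tau}=\int_0^\infty Z_\tau(S_v(\theta))\,d\theta.$$
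Integrating (2) gives
$$T\,Y_v+\sum_\tau Y_{v,\tau}\le\int_0^\infty|S_v(\theta)|\,d\theta=\sum_ty_t(v). \tag{7}$$

Fix $e=uv\in H$. If $e$ belongs to one of the matchings, call it *served* and let $\tau$ be the index of that matching. Otherwise let $\tau=T$. In both cases, $e\in\mathcal E_t$ for all $t\le\tau$. For $0<\theta<w_e$, put
$$S=S_u(\theta),\qquad S'=S_v(w_e-\theta),\qquad X=[\tau]\setminus(S\cup S').$$
A slot $t\le\tau$ belongs to $X$ exactly when $y_t(u)<\theta<w_e-y_t(v)$. By (5), these values of $\theta$ have measure at most $z_t(e)$.

Since $[\tau]\setminus S\subseteq S'\cup X$, Lemma 1(ii) gives
$$P([\tau]\setminus S)\le P(S')+\delta|X|. \tag{8}$$
If $e$ is not served, then (8) and Lemma 1(i) give
$$\gamma\le P(S)+P(S')+\delta|X|.$$
If $e$ is served, then
$$\gamma\le P(S)+P(S')+\delta|X|+Z_\tau(S)+Z_\tau(S')+\gamma\,\mathbf 1\{\tau\in X\}.$$
When $\tau\in S$, this follows from (8) and the definition of $Z_\tau(S)$. The case $\tau\in S'$ is symmetric, and the case $\tau\in X$ is immediate.

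Integrating over $\theta\in(0,w_e)$ yields
$$\gamma w_e\le Y_u+Y_v+\delta\sum_tz_t(e)+\mathbf 1\{e\text{ served}\}\big(Y_{u,\tau}+Y_{v,\tau}+\gamma z_\tau(e)\big).$$
Now sum over $e\in H$. Each $Y_v$ appears at most $T$ times. Each $Y_{v,\tau}$ appears at most once, because $M_\tau$ is a matching. Hence (7) gives (6). ∎

We can now answer the first question.

**Theorem 1.** In a bipartite multigraph with nonnegative weights, every greedy sequence satisfies
$$\sum_{t=1}^Tw(M_t)\ge\gamma_T\,\mathrm{OPT}.$$
For every $T\ge2$ the constant is best possible, even on simple bipartite graphs and with the most favorable tie-breaking.

*Proof.* Egerváry's theorem [10] states that the maximum weight of a matching in a bipartite graph equals the minimum of $y(\mathcal V)$ over all $y\ge0$ with $y(u)+y(v)\ge w_e$ for each edge $e=uv$. So (5) can be satisfied with $z_t=0$ and $y_t(\mathcal V)=w(M_t)$. The guarantee follows from Lemma 2, with $H$ the union of an optimal $T$-disjoint matching.

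For tightness, let $K$ be the following graph. It has $T$ inputs, and $\beta$ *shared* outputs adjacent to every input. Each input also has $\alpha$ *private* outputs, adjacent only to it. The maximum degree is $T$, so by König's edge-coloring theorem [10] all $T^2$ edges fit into $T$ matchings.

Give weight $1+\varepsilon$ to the private edges and weight 1 to the others. Every greedy sequence spends its first $\alpha$ slots on the private edges. After that, it can take at most $\beta$ edges per slot. Its weight is thus at most $(1+\varepsilon)\alpha T+\beta^2$, which tends to $T^2-\mu$ as $\varepsilon\to0$. Meanwhile, $\mathrm{OPT}\ge T^2$. ∎

The example fits the basic model if all other VOQs get weight zero. We make two further remarks.

### A. Comparison with the Coverage Bound

The coverage analysis uses only that a slot collects at least $1/T$ of the optimal weight not yet collected. It ignores that all $T$ dual solutions must cover a waiting packet through the same two ports. Lemma 1(i) uses exactly this restriction: however the slots are divided between the two ports, their prices add up to $\gamma$.

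For fixed weights, the greedy sequence does not depend on $T$. Hence one sequence of matchings is within $3/4$ of optimal for all deadlines simultaneously.

Also, Lemma 2 holds for arbitrary matchings. If each $M_t$ has at least a fraction $\psi$ of the maximum matching weight in $\mathcal E_t$, the same proof gives the ratio $\psi\gamma_T$.

### B. The Case of Non-Bipartite Graphs

The networks in [6] are general simple graphs. The same constant holds there asymptotically.

**Theorem 2.** Let $T>8$. In any simple graph with nonnegative weights, every greedy sequence has weight at least $(1-8/T)\gamma_T\,\mathrm{OPT}\ge(3/4-6/T)\,\mathrm{OPT}$.

*Proof.* Fix $t$. By Edmonds' duality theorem [11], there are $y\ge0$ and numbers $\zeta_U\ge0$, indexed by the odd vertex sets with $|U|\ge3$, such that
$$y(u)+y(v)+\sum_{U\ni u,v}\zeta_U\ge w_{uv}\quad(uv\in\mathcal E_t),\qquad y(\mathcal V)+\sum_U\zeta_U\frac{|U|-1}2=w(M_t).$$
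Start from $y_t=y$ and $z_t=0$, and treat each $U$ as follows.

If $|U|>T/8$, add $\zeta_U/2$ to $y_t$ at every vertex of $U$. This adds
$$\zeta_U\frac{|U|}2\le\frac1{1-8/T}\,\zeta_U\frac{|U|-1}2$$
to the right side of (6).

If $|U|\le T/8$, add $\zeta_U$ to $z_t$ on every edge inside $U$. There are at most $|U|(|U|-1)/2$ such edges, and at most $(|U|-1)/2$ of them lie in $M_t$. So the right side of (6) grows by at most $(\delta|U|+\gamma)\,\zeta_U(|U|-1)/2$. The first factor is at most 1, because
$$\delta|U|\le\frac T{4(T+1)}\le\frac{T^2-1}{4T^2}\le1-\gamma.$$

Now (5) holds, and the $t$-th term of (6) is at most $w(M_t)/(1-8/T)$. Lemma 2 completes the proof. ∎

## IV. An Exact Fraction of the Capacity Region

We now turn to timely throughput. The greedy rule never looks at edge multiplicities, so failed transmissions can be treated as hidden parallel edges. The rest of the first proof is a standard Lyapunov-drift argument [12].

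### A. Achievability

**Theorem 3.** In the general model, G-MWM supports every $\boldsymbol R\in\gamma_T\mathcal R$, under any tie-breaking rule.

*Proof.* Fix a frame $f$, and draw in advance the outcome of the $k$-th attempt on each VOQ $e$, for all $k$. Let $L_e$ be the index of the $A_e(f)$-th success, with $L_e=0$ if $A_e(f)=0$.

For $\boldsymbol q\ge\boldsymbol 0$, form the bipartite multigraph with $L_e$ parallel edges of weight $p_eq_e$ for each $e$. Let $h_f(\boldsymbol q)$ be the expected value of its $\mathrm{OPT}$. The function $h_f$ is Lipschitz and depends only on $f\bmod\Pi$. The multiplicities are independent of the history $\mathcal F_f$ before the frame.

Suppose a policy makes $n_e$ attempts on $e$. Then $n_e\le L_e$, so its attempts form a $T$-disjoint matching in this multigraph. Whether a $k$-th attempt is made does not depend on the outcome of that attempt. Therefore
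$$\mathbb E[B_e(f)\mid\mathcal F_f]=p_e\,\mathbb E[n_e\mid\mathcal F_f]. \tag{9}$$
It follows that every policy has $\mathbb E\langle\boldsymbol q,\boldsymbol B(f)\rangle\le h_f(\boldsymbol q)$. Apply this to a policy supporting $\boldsymbol R/\gamma$, and average over frames. With $\boldsymbol r=T\boldsymbol R$, we obtain
$$\Pi\,\langle\boldsymbol q,\boldsymbol r\rangle\le\gamma\sum_{k=0}^{\Pi-1}h_k(\boldsymbol q)\qquad\text{for all }\boldsymbol q\ge\boldsymbol 0. \tag{10}$$

A VOQ is nonempty exactly when one of its parallel edges is unused. So the attempts of G-MWM form a greedy sequence for $\boldsymbol q=\boldsymbol Q(f)$. By Theorem 1 and (9),
$$\mathbb E[\langle\boldsymbol Q(f),\boldsymbol B(f)\rangle\mid\mathcal F_f]\ge\gamma\,h_f(\boldsymbol Q(f)).$$
Squaring (1) then gives, for a constant $C$,
$$\mathbb E\|\boldsymbol Q(f+1)\|^2-\mathbb E\|\boldsymbol Q(f)\|^2\le C+2\,\mathbb E\big[\langle\boldsymbol Q(f),\boldsymbol r\rangle-\gamma h_f(\boldsymbol Q(f))\big].$$

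Sum this over $\Pi$ consecutive frames. The virtual queues change by a bounded amount in that time, so replacing them on the right by their values in the first of these frames costs only a constant. By (10), the sum is bounded above by a constant.

Hence $\mathbb E\|\boldsymbol Q(F)\|^2=O(F)$ and $\mathbb E[Q_e(F)]=O(\sqrt F)$. Finally, (1) gives $\sum_{f<F}B_e(f)\ge Fr_e-Q_e(F)$, so $\boldsymbol R$ is supported. ∎

### B. Tightness

One bad frame does not imply a loss of throughput, because a VOQ that loses a packet gains weight in later frames. We need a traffic pattern under which this feedback never helps.

**Theorem 4.** For every $T\ge2$ and $\varepsilon>0$, there are a switch with reliable transmissions, a deterministic periodic traffic pattern with $A_e(f)\in\{0,1\}$, and a requirement $\boldsymbol R\in(\gamma_T+\varepsilon)\mathcal R$ that G-MWM fails to support under every tie-breaking rule.

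*Proof.* **The switch.** Take $n\ge3$ and $N=nT^2$, and index the inputs and the outputs by $\mathbb Z_N$. The *class* of VOQ $(i,j)$ is the $c\in[n]$ with $c\equiv j-i\pmod n$. A *shift* is a map $(i,j)\mapsto(i+x,j+x')$ with $x\equiv x'\pmod n$. Shifts preserve classes, and exactly one shift takes a given VOQ to a given VOQ of the same class.

In the graph $K$ of Theorem 1, call $\alpha$ of the inputs *losing* and the other $\beta$ *winning*. Give the same names to their edges to the shared outputs. Thus $K$ has $\mu$ losing, $\beta^2$ winning and $\alpha T$ private edges.

For each $\ell\in[n]$, embed a copy $K_\ell$ of $K$ in the switch with these residues modulo $n$:

- the shared outputs have residue $0$;
- the losing inputs have residue $-\ell$, and their private outputs have residue $2$;
- the winning inputs have residue $-\ell-1$, and their private outputs have residue $1$.

Each residue has $T^2$ ports on each side, which is enough. The losing, winning and private edges of $K_\ell$ have classes $\ell$, $\ell+1$ and $\ell+2$ modulo $n$.

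**The traffic.** We build a list of edge sets, with repetitions. For each pair $(\ell,k)\in[n]^2$, proceed as follows.

- If $\ell\le n-2$, add $K_\ell$.
- If $\ell\ge n-1$, add $\{e\}$ for every winning or private edge $e$ of $K_\ell$. For every losing edge $e$, add a *double star*, consisting of $e$ and $T$ further *helper* edges of class $k$ at each end of $e$.

A *round* has one frame for each shift of each listed set. In that frame, the VOQs of the shifted set receive one packet each, and the others receive none. Let $F$ be the number of frames in a round. In one round, every VOQ receives $n\mu$ losing packets, $n(T^2-\mu)$ winning or private packets, and $4\mu T$ helper packets. Put
$$s=n(T^2-\mu)+4\mu T,\qquad J=8nTs.$$
One period of the traffic consists of $JF$ empty frames followed by $J$ rounds.

All non-helper packets can be delivered. This gives every VOQ an average of $nT^2/(2F)$ deliveries per frame. For $e$ in class $c$, we require
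$$TR_e=\frac{s+1+c/(2n)}{2F}.$$
Since $(s+2)/(nT^2)\to\gamma$ as $n\to\infty$, we have $\boldsymbol R\in(\gamma+\varepsilon)\mathcal R$ for large $n$.

**Behavior in one frame.** Call $\boldsymbol Q$ *ordered* if the following hold.

(a) $\min_eQ_e\ge1$ and $\max_eQ_e<2\min_eQ_e$.

(b) There are $q_1,\dots,q_n$ with $q_{c+1}-q_c>Ts$ for $c<n$, such that $q_c-s\le Q_e\le q_c$ for all $e$ in class $c$.

We claim that if $\boldsymbol Q$ is ordered, G-MWM delivers exactly the packets that are not losing. This is clear for a single edge. In a double star, two helpers at opposite ends outweigh the middle edge by (a), so all $T$ slots go to helpers.

Consider a shift of $K_\ell$ with $\ell\le n-2$. The private edges are heavier than all others, so they occupy the first $\alpha$ slots. Inductively, in each later slot the unused winning edges form a regular bipartite graph of positive degree. It has a perfect matching, of weight at least $\beta(q_{\ell+1}-s)$. A matching with fewer than $\beta$ winning edges weighs at most
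$$(\beta-1)q_{\ell+1}+q_\ell<\beta(q_{\ell+1}-s).$$
So these slots deliver exactly the winning edges. This proves the claim.

**Behavior over time.** We show by induction that $\boldsymbol Q(f)$ is ordered in every nonempty frame $f$. Put $\lambda=f/(2F)$, and let $\kappa$ be the number of completed rounds. The empty frames come first in each period, so $\kappa\le\lambda$ and $\lambda\ge J/2=4nTs$.

By the induction hypothesis, every VOQ has had between $\kappa s$ and $(\kappa+1)s$ deliveries. By (a), the maximum in (1) has never truncated a negative value. Thus $Q_e(f)$ equals $fTR_e$ minus the number of deliveries. For $e$ in class $c$, it lies in $[q_c-s,q_c]$, where
$$q_c=s(\lambda-\kappa)+\lambda\Big(1+\frac c{2n}\Big).$$
Condition (b) holds because $\lambda/(2n)>Ts$. Condition (a) holds because $\lambda\ge\kappa$ and $\lambda>4s$.

Therefore every VOQ gets exactly $s$ deliveries per round. Its average per frame is $s/(2F)<TR_e$. ∎

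### C. The Special Case of the Basic Model

Theorem 3 applies to the basic model, but the traffic in Theorem 4 is not basic. The Appendix shows that G-MWM can fail to be feasibility-optimal in the basic model when ties are broken unfavorably. We do not determine the exact fraction that it supports there.

## V. A Limit for Rules That See Only Nonempty Queues

Consider one frame with reliable transmissions and unit weights, where a VOQ may hold several packets. An *occupancy rule* knows $T$ and its own past decisions, but observes only which VOQs are nonempty in each slot. The greedy rule is an occupancy rule, and it delivers at least $\frac34\mathrm{OPT}$ packets. We show that this is asymptotically the best deterministic guarantee. The adversary is of the kind used in nonclairvoyant scheduling [13].

**Theorem 5.** Let $T$ be even and $N=\lceil\sqrt T\rceil$. Every deterministic occupancy rule for the $N\times N$ switch has an instance on which it delivers at most $(3/4+3/\sqrt T)\,\mathrm{OPT}$ packets, with $\mathrm{OPT}>0$.

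*Proof.* We use only inputs 1 and 2. Simulate the rule for $T/2$ slots while reporting all their VOQs as nonempty. Let $n_{i,j}$ be the number of packets it takes from $(i,j)$, and let $m=\sum_{i,j}n_{i,j}\le T$. Some output $j^*$ has $n_{1,j^*}+n_{2,j^*}\le\sqrt T$.

For $i=1,2$, place $T$ packets in $(i,j^*)$, and $n_{i,j}+1$ packets in $(i,j)$ for $j\ne j^*$. None of these VOQs empties in the first $T/2$ slots, so the rule behaves as simulated. Afterwards it delivers at most $T/2$ packets to $j^*$ and at most $2(N-1)\le2\sqrt T$ packets elsewhere.

Another schedule connects input 1 to $j^*$ in the first half of the frame, while input 2 sends $n_{2,j}$ packets to each $j\ne j^*$. In the second half, the inputs exchange roles. Hence $\mathrm{OPT}\ge\max\{T,\ T+m-\sqrt T\}$. The rule delivers at most
$$m+\frac T2+2\sqrt T\ \le\ \frac34(T+m)+2\sqrt T\ \le\ \frac34\,\mathrm{OPT}+3\sqrt T.$$
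Since $\mathrm{OPT}\ge T$, the result follows. ∎

## VI. Conclusion

We determined the worst-case cost of replacing frame planning by slot-by-slot maximum-weight matching. The greedy rule keeps the fraction $\gamma_T\ge3/4$ of the optimal weight in a frame, and the same fraction of the capacity region in the general model. Both bounds are tight.

Three questions remain open:

- What fraction of the capacity region does G-MWM support in the basic model?
- Is $\gamma_T$ the exact ratio on non-bipartite graphs for every $T$?
- Can a randomized occupancy rule beat $3/4$ asymptotically?

## Appendix: An Example in the Basic Model

Let $N=T=3$. Require $R_{i,j}=1/3$ for $i\in\{1,2\}$, and $R_{3,j}=0$. The six required VOQs form a bipartite graph of maximum degree 3, so this requirement is feasible. At frame 1 their virtual queues all equal 1. From then on, such a queue increases by one when its packet is lost and is unchanged otherwise.

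Suppose that column $j$ contains a minimum entry of both of the first two rows of $\boldsymbol Q$. Then some maximum-weight matching avoids column $j$, since a row that uses $j$ can move to the unused column. Take this matching in slot 1. The opposite matching on the same two columns has maximum weight in slot 2. In slot 3 only column $j$ remains, and the lighter of its two packets is lost. Either may be lost if they tie.

Starting from six equal entries, ties can therefore be broken so that the VOQs
$$(1,1),\ (1,2),\ (1,3),\ (2,1),\ (2,2),\ (2,3)$$
each lose a packet, in this order, in six consecutive frames. The entries are then equal again. When this cycle repeats, each of the six VOQs obtains only $5/6$ of its requirement.
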